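\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbf E}
\newcommand{\Ccal}{\mathscr C}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Smoothed Analysis of Conic Condition Numbers\\ against Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze conic condition numbers when a perturbation of size $\sigma\le1$ is added gradually to an input of norm at most one. An adversary watches the data and chooses the covariance rate of each centered Gaussian increment, anywhere between $\sigma^2I$ and $K\sigma^2I$. The resulting distribution may have no symmetry and no density. For data in $\R^n$ whose ill-posed inputs lie in a hypersurface of degree $d$, we prove that the expected logarithm of the condition number is at most $\ln(1/\sigma)+O_K(\ln 2n\,\ln 2d)$. For complex data with circularly symmetric increments, and for the inversion of real square matrices, the bound improves to $\ln(1/\sigma)+O_K(\ln 2nd)$. The tail estimates extend to martingale increments with the same covariance bounds and bounded third moments, up to an error that vanishes as the number of steps grows. If only the total covariance is constrained, a quadric can have condition number $\exp(cn/\ln n)$.
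\end{abstract}

\noindent{\bf AMS subject classifications.} Primary 65Y20; secondary 60G44, 65F35, 32U05.

\noindent{\bf Key words.} Condition numbers, smoothed analysis, controlled martingales, anti-concentration, random matrices.

\section{Introduction}

The logarithm of a condition number measures the digits lost in solving a numerical problem. Many condition numbers are equal to, or bounded by, a {\em conic} one,
\[
 \Ccal(x)=\frac{\|x\|}{\dist(x,\Sigma)},
\]
where $\Sigma$ is a cone of ill-posed inputs. Demmel~\cite{De} estimated such numbers on random data in terms of just two parameters: the dimension $n$ and the degree $d$ of a hypersurface containing $\Sigma$. B\"urgisser, Cucker and Lotz~\cite{BCL} did the same for a small uniform perturbation of an arbitrary input, in the spirit of the smoothed analysis of Spielman and Teng~\cite{ST}. Basu and Lerario~\cite{BL} treated higher codimension.

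Nobody knows the law of the noise in actual data, so these results are persuasive only if they survive a change of that law. With this in mind, Cucker, Hauser and Lotz~\cite{CHL} let an adversary choose a radially symmetric density with a pole at the center. That adversary is weak in two ways. It cannot aim at $\Sigma$, and it cannot react to the noise already drawn. Errors that accumulate during a computation behave differently. Under stochastic rounding, for instance, each error has conditional mean zero, but its law depends on the earlier errors~\cite{CHM}.

In this paper the adversary can do both things. It knows $\Sigma$, observes the perturbed input at all times, and chooses the full covariance matrix of the next increment. We require only that the increments be centered and that their covariance rate stay between $\sigma^2I$ and $K\sigma^2I$. For fixed $K$, Gaussian increments, $\sigma\le 1$ and a center of norm at most one, we prove
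\[
 \E[\ln\Ccal]\le \ln\frac1\sigma+O(\ln 2n\,\ln 2d)
\]
for every real conic condition number and every strategy (Theorem~\ref{th:real}). The product of logarithms becomes a sum for complex data with circularly symmetric noise (Theorem~\ref{th:complex}) and for real matrix inversion (Theorem~\ref{th:matrix}). We do not know whether it does so for all real problems. Our general real bound on $\Ccal$ itself is therefore quasi-polynomial, and polynomial when $d$ is fixed. Since the estimates do not depend on the number of steps, they pass to long sequences of non-Gaussian, even discrete, errors (Corollary~\ref{co:discrete}).

The method of~\cite{CHL} compares the noise with the uniform measure. It is not available here, because the law of a uniformly elliptic diffusion at a fixed time can be singular~\cite{FK}. Krylov's estimate~\cite{Kr1} does compare it with Lebesgue measure after averaging over time, but with an exponent of order $1/n$. Our exponent is of order $1/\ln n$ and holds at a fixed time. The closest results on controlled martingales that we know~\cite{GPZ,AZ} concern the probability of ending near a single point in fixed dimension. For matrices, the bounds of~\cite{SST,TV} assume independent entries. The adaptive adversaries of~\cite{HRS} are of another kind: they choose a sequence of inputs, each with a bounded density.

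The real theorem rests on two observations. First, a standard Gaussian vector is the average of about $K$ suitably coupled copies of the adversary's output, whatever the dimension. Second, a polynomial cannot vanish to nearly its full local degree at a few points without being small at their average. Together they force the local degree seen by the perturbed input to drop by a fixed factor from one scale to the next.

\section{Preliminaries}

The data space is $\R^n$ or $\C^n$ with the Euclidean norm. The cone $\Sigma$ is contained in the zero set of a nonzero polynomial $p$ of degree at most $d$, where $d\ge1$. Our estimates for $\dist(\cdot,\Sigma)$ hold for any subset $\Sigma$ of that zero set. The letters $c,C,C_1,C_2$ denote positive absolute constants, and $c,C$ may change between occurrences. A standard Gaussian vector in $\C^n$ has independent circularly symmetric coordinates with $\E|Z_k|^2=1$.

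\subsection{Uniform and radially symmetric perturbations}

For the uniform distribution on a projective ball of radius $\sigma$, the main result of~\cite{BCL} gives $\E[\ln\Ccal]=O(\ln(2nd/\sigma))$. Now take a decreasing radial density proportional to $r^{-\beta}h(r)$ on that ball, with $\beta<n$ and with $h$, suitably normalized, bounded by $H$. Using the boosting technique of Hauser and M\"uller~\cite{HM}, it is shown in~\cite{CHL} that
\[
 \E[\ln\Ccal]\le 2\ln n+\ln d+\ln\frac1\sigma+O\Big(\frac{\ln(2Hn)}{1-\beta/n}\Big).
\]

\subsection{Adaptive perturbations}

Let $K\ge1$ and $\sigma>0$. Let $W$ be a standard Brownian motion in the data space with respect to some filtration. Let $A_t$ be a progressively measurable process of symmetric (over $\C$, Hermitian) matrices with
\begin{equation}\label{eq:ell}
 I\preceq A_t\preceq KI\qquad(0\le t\le1).
\end{equation}
Put
\begin{equation}\label{eq:X}
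 X_t=a+\sigma\int_0^tA_\tau^{1/2}\,dW_\tau .
\end{equation}
We call $X=X_1$ a {\em $K$-adaptive perturbation of $a$ of size $\sigma$}. No regularity of $A_t$ is assumed. A piecewise constant $A_t$ describes a game with finitely many rounds, and $K=1$ is the usual Gaussian model.

Poles like those of~\cite{CHL} come from one particular real strategy. Take variance $K$ in the direction of $X_t-a$ and variance $1$ orthogonally to it. (Such feedback equations have weak solutions~\cite{Kr1}.) Then $\|X_t-a\|^2/(K\sigma^2)$ is a squared Bessel process of dimension $1+(n-1)/K$. After a random rotation about $a$, the density of $X$ is proportional to
\[
 r^{-\beta}e^{-r^2/(2K\sigma^2)},\qquad r=\|x-a\|,\quad \beta=(n-1)(1-1/K).
\]
Our bounds cover all strategies at once, and are not meant to improve on~\cite{CHL} for radial ones.

Suppose that $\Prob\{\dist(X,\Sigma)\le\e\sigma\}\le B\e^\alpha$ for all $\e\in(0,1]$, where $B\ge1$, and that $\|a\|\le1$. Integrating this tail and using $\E\|X\|^2\le1+Kn\sigma^2$, we get
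\begin{equation}\label{eq:mean}
 \E[\ln\Ccal(X)]\le\ln\frac1\sigma+\frac12\ln(1+Kn\sigma^2)+\frac{1+\ln B}{\alpha}.
\end{equation}

\subsection{The local degree of a polynomial}

Write $u=\ln|p|$. For $x\in\C^n$ and $r>0$ let
\[
 M(x,r)=\max\{u(z):z\in\C^n,\ \|z-x\|\le r\}.
\]
By Hadamard's three circles theorem, $M(x,r)$ is a convex nondecreasing function of $\ln r$. Its right derivative with respect to $\ln r$ is the {\em local degree} $\nu(x,r)$. It is nondecreasing in $r$ and lies in $[0,d]$. If $p(x)=0$, then $\nu(x,r)\ge1$ for all $r$. This is a version of the doubling index, and the idea of following its decay through the scales is familiar from the work of Logunov and Malinnikova~\cite{LM}.

Moving the center has little effect: if $\|x-y\|\le\kappa r$ with $\kappa\le1/2$, then
\begin{equation}\label{eq:shift}
 \nu(y,r)\le(1+2\kappa)\,\nu(x,4r).
\end{equation}
Indeed, $\nu(y,r)\le M(y,er)-M(y,r)\le M(x,(e+\kappa)r)-M(x,(1-\kappa)r)$, and $\ln\frac{e+\kappa}{1-\kappa}\le1+2\kappa$.

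For a nonnegative nondecreasing function $\varphi$ of a radius, we put
\[
 \varphi^*(r)=\int_1^\infty\varphi(r\theta)\,\frac{d\theta}{\theta^2}\ \ge\ \varphi(r).
\]
A random radius $\rho>0$ with $\E\rho\le R$ satisfies $\Prob\{\rho>R\theta\}\le1/\theta$. Hence, for fixed $y$ and $0<r\le R$,
\begin{equation}\label{eq:radius}
 \E\,\nu(y,\rho)\le\nu^*(y,R),\qquad
 \E\,M(y,\rho)-M(y,r)\le\Big(1+\ln\frac Rr\Big)\nu^*(y,R).
\end{equation}
The first inequality is stochastic domination. In the second, the left side is at most $\ln(R/r)\,\nu(y,R)+\int_1^\infty\Prob\{\rho>R\theta\}\,\nu(y,R\theta)\,d\theta/\theta$.

\section{Smoothed analysis for adaptive perturbations}

In the three theorems below, $X$ is any $K$-adaptive perturbation of size $\sigma$ of any point $a$, and $\e\in(0,1]$. The bounds on $\E[\ln\Ccal]$ assume in addition that $\|a\|\le1$ and $\sigma\le1$. They follow from the tail bounds by~\eqref{eq:mean}.

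\begin{theorem}\label{th:real}
For data in $\R^n$ and $\alpha=c/(K^2\ln(2Kn))$,
\begin{align}
 \Prob\{\dist(X,\Sigma)\le\e\sigma\}&\le3d\,\e^\alpha,\label{eq:tail}\\
 \Prob\Big\{|p(X)|<\e^d\max_{z\in\C^n,\,\|z-a\|\le\sigma}|p(z)|\Big\}&\le7\,\e^\alpha.\label{eq:cw}
\end{align}
Consequently,
\[
 \E[\ln\Ccal(X)]\le\ln\frac1\sigma+CK^2\ln(2Kn)\ln(2d).
\]
\end{theorem}

Inequality~\eqref{eq:cw} is an analogue, for martingales, of the Carbery--Wright inequality for log-concave measures~\cite{CW}. Over $\C$ the dimension disappears from the tail.

\begin{theorem}\label{th:complex}
For data in $\C^n$,
\[
 \Prob\{\dist(X,\Sigma)\le\e\sigma\}\le24\,d\,\e^{1/\log_2(K+1)}.
\]
Consequently, $\E[\ln\Ccal(X)]\le\ln\frac1\sigma+\frac12\ln(1+Kn\sigma^2)+\log_2(K+1)\ln(66d)$.
\end{theorem}

Next consider real $N\times N$ matrices with the Frobenius norm, and let $\Sigma$ be the set of singular ones. Then $n=N^2$, $d=N$, and $\dist(x,\Sigma)$ is the smallest singular value $s_{\min}(x)$. The adversary may correlate all $N^2$ entries, subject to~\eqref{eq:ell}.

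\begin{theorem}\label{th:matrix}
For real $N\times N$ matrices,
\[
 \Prob\{s_{\min}(X)\le\e\sigma\}\le2N\,\e^{c/K^2}.
\]
Consequently, $\E\big[\ln(\|X\|_F\|X^{-1}\|_2)\big]\le\ln\frac1\sigma+CK^2\ln(2N)$.
\end{theorem}

When there are many increments, they need not be Gaussian.

\begin{corollary}\label{co:discrete}
In the setting of any of the three theorems, let $F(\e)$ be its bound for $\Prob\{\dist(X,\Sigma)\le\e\sigma\}$. Let $\xi_1,\dots,\xi_T$ be martingale differences whose conditional covariances lie between $I$ and $KI$, with $\E\|\xi_k\|^3\le\mu^3$. Over $\C$, assume also that $\xi_k\xi_k^{\mathsf T}$ has conditional mean zero. Then $X'=a+\sigma T^{-1/2}\sum_k\xi_k$ satisfies, for $0<\e\le1/2$,
\[
 \Prob\{\dist(X',\Sigma)\le\e\sigma\}\le F(2\e)+\frac{C\mu\,n^{1/3}}{\e\,T^{1/6}}.
\]
\end{corollary}

For example, fix $K$ and let the $\xi_k$ be $N\times N$ matrices with entries bounded by a constant. Once $T$ exceeds a fixed polynomial in $N$, we have $s_{\min}(X')\ge\sigma(2N)^{-O(1)}$ with probability at least $0.9$, for every matrix $a$.

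The last statement shows two limits of the theory.

\begin{proposition}\label{pr:limits}
Let the data be real, $a=0$ and $\sigma=1$.
\begin{enumerate}
\item[(i)] For $n=2m\ge20$ there are a quadric cone $\Sigma$ and a $2$-adaptive perturbation with $\Prob\{\dist(X,\Sigma)\le1000/\sqrt m\}\ge1/2$.
\item[(ii)] Replace~\eqref{eq:ell} by $A_t\succeq0$ and $I\preceq\int_0^1A_t\,dt\preceq2I$. Then, for infinitely many $n$, there are a quadric cone $\Sigma$ and a process~\eqref{eq:X} with $\Prob\{\ln\Ccal(X)\ge cn/\ln n\}\ge1/2$.
\end{enumerate}
\end{proposition}

By (i), Theorem~\ref{th:complex} has no dimension-free real counterpart. Moreover, for fixed $K\ge2$, a bound of the form $Cd\,\e^\alpha$ forces $\alpha=O(1/\ln n)$, so the exponent in~\eqref{eq:tail} has the right order in $n$. This does not exclude a dimension-free exponent with a prefactor polynomial in $n$ and $d$, which remains open.

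Theorem~\ref{th:real} follows from three lemmas, whose proofs are postponed to Section~\ref{se:lemmas}. By scaling, we take $\sigma=1$ from now on.

\begin{lemma}\label{le:average}
Let the data be real, let $j\ge\max\{2,K\}$ be an integer, and let $r\in(0,1]$. There are random vectors $Y,X^1,\dots,X^j,G$ such that every pair $(Y,X^i)$ has the law of $(X_{1-r^2},X_1)$, the vector $G$ is standard Gaussian and independent of $Y$, and
\[
 \frac{X^1+\dots+X^j}{j}=Y+rG .
\]
\end{lemma}

\begin{lemma}\label{le:drop}
Let $x_1,\dots,x_j$ be within distance $\rho>0$ of $y$, and let $\bar x$ be their average. For every $L\ge1$,
\[
 \frac1j\sum_{i=1}^j\nu(x_i,j\rho e^{-L})\le\Big(1-\frac1j\Big)\nu(y,2j\rho e^{L})+\frac2L\big(M(y,2j\rho)-u(\bar x)\big).
\]
\end{lemma}

\begin{lemma}\label{le:gauss}
Let $G$ be standard Gaussian in $\R^n$. For all $y\in\R^n$ and $r>0$,
\[
 M(y,r)-\E\,u(y+rG)\le C\ln(2n)\,\nu^*(y,32nr).
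\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:real}]
Let $j=\max\{2,\lceil K\rceil\}$ and $\bar\nu(r)=\E\,\nu(X,r)$. Fix $r\in(0,1]$, take the vectors of Lemma~\ref{le:average}, and put
\[
 \rho=r+\max_i\|X^i-Y\|,\qquad R=32j^2nr .
\]
Since $\E[\|X^i-Y\|^2\mid Y]\le jnr^2$, we have $\E[2j\rho\mid Y]\le2j(1+j\sqrt n)r\le R$. Conditionally on $Y$, inequality~\eqref{eq:radius} and Lemma~\ref{le:gauss} give
\begin{align*}
 \E[\nu(Y,2j\rho e^L)\mid Y]&\le\nu^*(Y,e^LR),\\
 \E[M(Y,2j\rho)-u(Y+rG)\mid Y]&\le C_1\ln(jn)\,\nu^*(Y,R).
\end{align*}
Choose $L=C_2\,j\ln(jn)$, with $C_2\ge4C_1$ so large that $e^L\ge128j^2n$. In particular $L\ge2$. Apply Lemma~\ref{le:drop} to $X^1,\dots,X^j$ and take expectations. As $j\rho\ge r$, we obtain
\begin{equation}\label{eq:step}
 \bar\nu(e^{-L}r)\le\Big(1-\frac1{2j}\Big)\E\,\nu^*(Y,e^LR).
\end{equation}

We now replace $Y$ by $X$ on the right. Let $\kappa=1/(32j)$ and $R'\ge e^LR$. By Markov's inequality,
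\[
 \Prob\{\|X^1-Y\|>\kappa R'\mid Y\}\le\frac{\sqrt{jn}\,r}{\kappa R'}\le\kappa .
\]
So~\eqref{eq:shift} yields $(1-\kappa)\,\E\,\nu(Y,R')\le(1+2\kappa)\,\bar\nu(4R')$. Now $\frac{1+2\kappa}{1-\kappa}\le1+\frac1{8j}$ and $4R\le e^Lr$. With $\e=e^{-L}r$, inequality~\eqref{eq:step} therefore becomes
\begin{equation}\label{eq:rec}
 \bar\nu(\e)\le e^{-3/(8j)}\,\bar\nu^*(e^{3L}\e)\qquad(0<\e\le e^{-L}).
\end{equation}

Let $\gamma=1/(12jL)$, so that $\gamma\le1/(24j)\le1/48$. For $\e_0>0$, the number $B=\sup_{\e\ge\e_0}\e^{-\gamma}\bar\nu(\e)$ is finite because $\bar\nu\le d$. If $\e_0\le\e\le e^{-L}$, then by~\eqref{eq:rec}
\[
 \e^{-\gamma}\bar\nu(\e)\le e^{-3/(8j)}\,\frac{e^{3L\gamma}}{1-\gamma}\,B\le e^{-1/(24j)}B .
\]
If $\e>e^{-L}$, then $\e^{-\gamma}\bar\nu(\e)\le e^{L\gamma}d\le e^{1/24}d$. Hence $B\le e^{1/24}d$. Since $\e_0$ was arbitrary,
\begin{equation}\label{eq:decay}
 \bar\nu(\e)\le e^{1/24}\,d\,\e^\gamma\qquad(\e>0).
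\end{equation}

If $p$ has a zero $z$ with $\|z-X\|\le\e$, then $1\le\nu(z,2\e)\le2\nu(X,8\e)$ by~\eqref{eq:shift}. This event thus has probability at most $2\bar\nu(8\e)\le3d\,\e^\gamma$.

For~\eqref{eq:cw}, let $r\le1$. By~\eqref{eq:decay},
\[
 \E[M(X,r)-u(X)]=\int_0^r\bar\nu(\e)\,\frac{d\e}{\e}\le\frac{2d\,r^\gamma}{\gamma}.
\]
So $M(X,r)-u(X)>d/\gamma$ with probability at most $2r^\gamma$. Also, $1+\|X-a\|>1/r$ with probability at most $\min\{1,e^Lr\}\le2r^\gamma$. Outside these two events,
\[
 M(a,1)\le M(X,1/r)\le M(X,r)+2d\ln\frac1r\le u(X)+d\ln\frac1\e,
\]
where $\e=r^2e^{-1/\gamma}$. The probability in~\eqref{eq:cw} is therefore at most $4r^\gamma\le7\e^{\gamma/2}$ for $\e\le e^{-1/\gamma}$, and this bound is trivial for larger $\e$. Since $j\le2K$, we can choose $c$ so that $\alpha\le\gamma/2$.
\end{proof}

\subsection{Proofs of Lemmas \ref{le:average}, \ref{le:drop} and \ref{le:gauss}}\label{se:lemmas}

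A martingale with bounded quadratic variation is known to be the average of two Gaussian vectors (an argument of Maurey; see~\cite{EL}). Lemma~\ref{le:average} goes in the opposite direction and uses both bounds in~\eqref{eq:ell}.

\begin{proof}[Proof of Lemma~\ref{le:average}]
Divide $[1-r^2,1]$ into $T$ intervals of length $h=r^2/T$. Assume first that, on the $k$th interval, $A_t$ equals a matrix $A_{(k)}$ determined at its left endpoint. Let $\xi_k$ be the increment of $X_t$ there. The sequence
\[
 (X_{1-r^2},A_{(1)},\xi_1,\dots,A_{(T)},\xi_T)
\]
can be generated in order. We draw $A_{(k)}$ from its regular conditional distribution given the earlier entries, and then $\xi_k$ from $N(0,hA_{(k)})$.

We generate $j$ such sequences together, with a common first entry $Y$. In each round, draw matrices $A^1,\dots,A^j$ with fresh randomness, each according to the history of its own sequence. Put
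\[
 S=\frac{j^2I-\sum_iA^i}{j(j-1)} .
\]
Since $I\preceq A^i\preceq jI$, we have $0\preceq S\preceq I\preceq A^i$. With fresh independent standard Gaussian vectors $g_0,\dots,g_j$, let
\[
 \xi^i=\sqrt h\,\big(S^{1/2}g_0+(A^i-S)^{1/2}g_i\big).
\]
Given everything drawn before, $\xi^i$ has law $N(0,hA^i)$. So each sequence has the correct law. Under the same conditioning, $\sum_i\xi^i$ is centered Gaussian with covariance
\[
 h\Big(j^2S+\sum_i(A^i-S)\Big)=hj^2I .
\]
The averaged increments are therefore independent $N(0,hI)$ vectors, independent of $Y$. This proves the lemma in this case.

In general, replace $A_t^{1/2}$ on each interval by its mean over the preceding interval, and by $I$ on the first. The new integrand is symmetric with spectrum in $[1,\sqrt K]$, and it tends to $A_t^{1/2}$ in $L^2(dt\times\Prob)$ as $T\to\infty$. The new endpoints thus tend to $X_1$ in $L^2$. The laws of the tuples $(Y,X^1,\dots,X^j,G)$ are tight, and any weak limit point has the required properties.
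\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:drop}]
We may assume $p(\bar x)\ne0$. Let $\omega$ be a primitive $j$th root of unity, and define a curve in $\C^n$ by
\[
 \Gamma(\zeta)=y+\sum_{l=0}^{j-1}b_l\zeta^l,\qquad b_l=\frac1j\sum_{i=1}^j\omega^{-il}(x_i-y).
\]
Then $\|b_l\|\le\rho$, $\Gamma(\omega^i)=x_i$ and $\Gamma(0)=\bar x$. The gain in the lemma comes from the fact that $\Gamma$ passes through $j$ prescribed points but has degree at most $j-1$.

The product $\prod_ip(\Gamma(\omega^i\zeta))$ is a polynomial $q(w)$ in $w=\zeta^j$, and $q(0)=p(\bar x)^j$. Let $V(t)=\frac1j\max_{|w-1|\le t}\ln|q(w)|$. By the three circles theorem,
\begin{equation}\label{eq:three}
 2u(\bar x)\le2V(1)\le V(e^{-L})+V(e^L).
\end{equation}

If $|w-1|\le e^{-L}\le1/2$, the principal powers satisfy $|w^{l/j}-1|\le2(l/j)e^{-L}$. Hence $\|\Gamma(\omega^iw^{1/j})-x_i\|\le j\rho e^{-L}$. Convexity and $M(x_i,j\rho)\le M(y,2j\rho)$ give
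\[
 V(e^{-L})\le\frac1j\sum_iM(x_i,j\rho e^{-L})\le M(y,2j\rho)-\frac Lj\sum_i\nu(x_i,j\rho e^{-L}).
\]

If $|w-1|\le e^L$ and $\zeta^j=w$, then $\|\Gamma(\zeta)-y\|\le2j\rho e^{L(1-1/j)}$. Hence
\[
 V(e^L)\le M(y,2j\rho)+L\Big(1-\frac1j\Big)\nu(y,2j\rho e^L).
\]
Insert both bounds in~\eqref{eq:three} and divide by $L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:gauss}]
We may take $y=0$ and $r=1$. Write $M_0=M(0,1)$ and $D=\ln(2n)\,\nu^*(0,32n)$. Let $G'$ be an independent copy of $G$, and set
\[
 \psi(\tau)=\E\,u(G\cosh\tau+\mathrm iG'\sinh\tau).
\]
This is finite, since the logarithm of the modulus of a nonzero polynomial is integrable for the Gaussian measure. The function $\zeta\mapsto u(G\cos\zeta+G'\sin\zeta)$ is subharmonic and $2\pi$-periodic. So its mean over a period of the line $\operatorname{Im}\zeta=\tau$ is convex in $\tau$. By the rotation invariance of $(G,G')$, this mean has expectation $\psi(\tau)$. Thus $\psi$ is convex, and
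\[
 M_0-\psi(0)\le2\big(M_0-\psi(1)\big)+\big(\psi(2)-M_0\big).
\]
The last term is at most $CD$ by~\eqref{eq:radius}. It remains to show that $M_0-\psi(1)\le CD$.

We have $\psi(1)=\E\,u(H+Z)$, where $H$ is a real standard Gaussian vector and $Z$ is an independent copy of $(G+\mathrm iG')\sinh1$. The law of $Z$ is rotation invariant in $\R^{2n}$.

Let $\bar u(x,\rho)$ be the mean of $u$ on the sphere of radius $\rho$ about $x$. At points within $\rho/(2n)$ of $x$, the normalized Poisson kernel of this sphere is at least $(1-\frac1{2n})(1+\frac1{2n})^{1-2n}\ge1/6$. Since $M(x,\rho)-u$ is superharmonic and nonnegative on the ball,
\[
 M(x,\rho)-\bar u(x,\rho)\le6\big(M(x,\rho)-M(x,\rho/(2n))\big)\le6\ln(2n)\,\nu(x,\rho).
\]
Put $b=1+\|H\|$. Then $M_0\le M(H,b)$, and therefore
\[
 M_0-\bar u(H,\|Z\|)\le\Big(\ln b+\ln^+\frac1{\|Z\|}\Big)\nu(H,b)+6\ln(2n)\,\nu(H,\|Z\|).
\]
By~\eqref{eq:shift} and monotonicity, $\nu(H,b)\le2\nu(0,8b)$ and $\nu(H,\|Z\|)\le2\nu(0,8b+4\|Z\|)$. By convexity, $\nu(0,8b)\ln b\le M(0,8b^2)-M_0$. The radii $8b^2$ and $8b+4\|Z\|$ have means at most $32n$. Finally, $\ln^+(1/\|Z\|)$ is independent of $b$ and has mean at most $C$. Taking expectations and applying~\eqref{eq:radius} gives $M_0-\psi(1)\le CD$.
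\end{proof}

\subsection{Proof of Theorem \ref{th:complex}}

Here no coupling is needed, because the adversary can be compared directly with two Gaussians. The comparison is the plurisubharmonic form of a classical one for convex functions~\cite{Ha}.

Let $Z$ be standard Gaussian in $\C^n$, and put $P_su(x)=\E\,u(x+\sqrt sZ)$ for $s>0$. This function is smooth and plurisubharmonic in $x$, and $\partial_sP_su=\sum_k\partial_k\bar\partial_kP_su$. It is an average of circular means of $u$ on complex lines through $x$. Hence it is convex in $\ln s$, with slope in $[0,d/2]$. Both $P_su$ and its gradient grow at most logarithmically in $x$, locally uniformly in $s$. (To control the negative part of $u$, factor $p$ in a variable in which its leading coefficient is constant.) The stochastic integrals below are therefore martingales.

By It\^o's formula, the drift of $P_{s+\lambda(1-t)}u(X_t)$ is the pairing of $A_t-\lambda I$ with a positive semidefinite Levi form. It is nonnegative for $\lambda=1$ and nonpositive for $\lambda=K$. Fix $\tau\in(0,1]$ and write
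\[
 m(s)=\E\,P_su(X_1),\qquad g(s)=\E\,P_su(X_{1-\tau}).
\]
Then
\[
 g(s+\tau)\le m(s)\le g(s+K\tau)\qquad(s>0).
\]
Let $k=K+1$ and $D(s)=m(s)-m(0+)$. We obtain $D(\tau)\le g(k\tau)-g(\tau)\le\frac d2\ln k$. By the convexity of $g$ in $\ln s$, we also obtain
\[
 D(\tau)\le g(k^2\tau)-g(k\tau)\le m(k^2\tau)-m(\tau)=D(k^2\tau)-D(\tau).
\]
So $D(\tau)\le\frac12D(k^2\tau)$ for all $\tau\le1$. Iterating as long as the argument stays in $(0,1]$ gives
\[
 D(\tau)\le d\,\tau^\gamma\ln k,\qquad\gamma=\frac{\ln2}{2\ln k}\le\frac12 .
\]
The slope of $m$ with respect to $\ln s$ is thus at most $D(ks)/\ln k\le\sqrt2\,d\,s^\gamma$ when $ks\le1$. The bound $\sqrt2\,d\,s^\gamma$ is trivial when $ks>1$. Consequently,
\begin{equation}\label{eq:m17}
 m(17s)-m(s)\le\sqrt{34}\,\ln(17)\,d\,s^\gamma .
\end{equation}

Now suppose that $p(z)=0$ and $x=z+h$ with $\|h\|^2\le s$. The polynomial $\zeta\mapsto p(x-\zeta h+(1-\zeta)\sqrt sZ)$ vanishes at $\zeta=1$. Apply Jensen's formula on $|\zeta|=2$, average over $Z$, and use $|1-\zeta|\le3$. This gives
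\[
 P_su(x)+\ln2\le\frac1{2\pi}\int_0^{2\pi}P_{9s}u(x-2e^{\mathrm i\phi}h)\,d\phi .
\]
Circular means are convex and nondecreasing in the logarithm of the radius, and $\E\ln|\sqrt2Z_1|>0$. So the right side is at most $\E\,P_{9s}u(x+2\sqrt2Z_1h)$. Adding an independent circularly symmetric Gaussian vector with covariance $8sI-8hh^*$ can only increase this mean. Therefore
\[
 P_{17s}u(x)-P_su(x)\ge\ln2 .
\]
The left side is nonnegative for every $x$. Markov's inequality and~\eqref{eq:m17} with $s=\e^2$ now give $\Prob\{\dist(X,\Sigma)\le\e\}\le24\,d\,\e^{2\gamma}$. \qed

\subsection{Proof of Theorem \ref{th:matrix}}

We construct a supermartingale from a smoothed count of the small singular values $s_i$ of a matrix $x$. Let $w(\lambda)=(1+\lambda^2)^{-1}$ and $v(\lambda)=\lambda^2w(\lambda)^{3/2}$, and put
\[
 f(x,\eta)=\sum_{i=1}^Nw(s_i/\eta),\qquad g(x,\eta)=\sum_{i=1}^Nv(s_i/\eta),\qquad\dot f=\eta\,\partial_\eta f\ge0 .
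\]
The operation $*$ acts on the variable $\eta$. Restricting the following integral to $t\le\sqrt{w(\lambda)}$, where $w(\lambda t)\ge1/2$, we find
\[
 \int_0^1\big(w(\lambda t)-w(\lambda)\big)\,dt=\lambda^2w(\lambda)\int_0^1(1-t^2)\,w(\lambda t)\,dt\ge\frac{v(\lambda)}3 .
\]
Hence $g\le3(f^*-f)$.

{\em The generator.} Let $\mathcal L=\frac12\tr(A\nabla_x^2)$ with $I\preceq A\preceq KI$, and first take $\eta=1$. For a direction $h$, put
\[
 H=\begin{pmatrix}0&x\\x^{\mathsf T}&0\end{pmatrix},\qquad E=\begin{pmatrix}0&h\\h^{\mathsf T}&0\end{pmatrix}.
\]
The eigenvalues $\lambda_k$ of $H$ are the numbers $\pm s_i$, and $f=\frac12\operatorname{Im}\tr(H-\mathrm iI)^{-1}$. Write $E$ in an orthonormal eigenbasis of $H$, and let $w_k=w(\lambda_k)$ and $v_k=v(\lambda_k)$. Differentiating the resolvent twice and symmetrizing in $k,l$ gives
\begin{align*}
 \nabla^2f[h,h]&=\sum_{k,l}E_{kl}^2\operatorname{Im}\frac1{(\lambda_k-\mathrm i)^2(\lambda_l-\mathrm i)}\\
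 &=\sum_{k,l}E_{kl}^2\Big(-w_kw_l+w_k^2w_l^2(\lambda_k+\lambda_l)^2(1+\lambda_k\lambda_l)\Big)\\
 &\le\sum_{k,l}E_{kl}^2\big(-w_kw_l+2v_kw_l+2w_kv_l\big).
\end{align*}
The last step uses $|1+\lambda_k\lambda_l|\le(w_kw_l)^{-1/2}$ and $w\le1$.

For even nonnegative functions $\varphi,\chi$, the matrices $\varphi(H)$ and $\chi(H)$ are block diagonal. The quadratic form $h\mapsto\sum_{k,l}E_{kl}^2\varphi(\lambda_k)\chi(\lambda_l)=\tr(\varphi(H)E\chi(H)E)$ is then positive semidefinite, with trace $2\sum_i\varphi(s_i)\sum_i\chi(s_i)$. Its pairing with $A$ lies between this trace and $K$ times it. Restoring $\eta$, we get
\[
 \mathcal Lf\le\eta^{-2}(-f^2+4Kfg).
\]
Moreover, $\|\nabla f\|^2=\eta^{-2}\sum_iw'(s_i/\eta)^2\le2\eta^{-2}f\dot f$, because $w'(\lambda)^2=4\lambda^2w^4$ and $\dot f$ is the sum of the terms $2\lambda^2w^2$ at $\lambda=s_i/\eta$. With $q=74K$ it follows that
\begin{equation}\label{eq:gen}
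 \mathcal L(f^q)\le\frac q{\eta^2}\Big(-f^{q+1}+12Kf^q(f^*-f)+Kq\,f^{q-1}\dot f\Big).
\end{equation}

{\em Averaging over scales.} Let $\Psi=(f^q)^*$, and suppress $x$ from the notation. Integration by parts gives $\eta\,\partial_\eta\Psi=\Psi-f^q$. Put $J=\int_1^\infty f(\eta\theta)^{q+1}\theta^{-4}\,d\theta$. For $U\ge1$, H\"older's inequality and a change of variables yield
\[
 \int_1^\infty f(\eta\theta)^qf(\eta\theta U)\,\frac{d\theta}{\theta^4}\le U^{3/(q+1)}J .
\]
Integrating against $dU/U^2$, we obtain
\[
 \int_1^\infty\big(f^q(f^*-f)\big)(\eta\theta)\,\frac{d\theta}{\theta^4}\le\frac{3J}{q-2}\le\frac J{24K}.
\]
Averaging~\eqref{eq:gen} over the scales $\eta\theta$ therefore gives
\[
 \mathcal L\Psi\le\frac q{\eta^2}\Big(-\frac J2+K(\Psi-f^q)\Big).
\]

Now let $\eta_t^2=\e^2+4Kq(1-t)$, so that $\frac d{dt}\ln\eta_t=-2Kq/\eta_t^2$. The drift of $\Psi(X_t,\eta_t)$ is at most
\[
 -\frac q{\eta_t^2}\Big(\frac J2+K(\Psi-f^q)\Big)\le-\frac q{12\,\eta_t^2}\,\Psi .
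\]
To see the last inequality, suppose first that $f(\eta)\ge1/2$. Then $J\ge f^{q+1}/3\ge f^q/6$, which suffices. Otherwise all $s_i>\eta$, so $f(2\eta)\ge\frac85f(\eta)$ and $\Psi\ge2f^q$, which also suffices.

It follows that the bounded process $\eta_t^{-1/(24K)}\Psi(X_t,\eta_t)$ is a supermartingale. As $\eta_0\ge1$ and $f\le N$, we get $\E\,\Psi(X,\e)\le N^q\e^{1/(24K)}$. If $s_{\min}(X)\le\e$, then $\Psi(X,\e)\ge2^{-q}$. So the probability $P$ of this event satisfies
\[
 P\le P^{1/q}\le2N\,\e^{1/(1776K^2)}. \qquad\qed
\]

\subsection{Proofs of Corollary \ref{co:discrete} and Proposition \ref{pr:limits}}

\begin{proof}[Proof of Corollary~\ref{co:discrete}]
We use Lindeberg's replacement method with a mollified value function, as in Krylov's treatment of Peng's central limit theorem~\cite{Kr2}. Let $V_T$ be a $(1/\e)$-Lipschitz function with values in $[0,1]$ that equals $1$ where $\dist(\cdot,\Sigma)\le\e$ and $0$ where $\dist(\cdot,\Sigma)\ge2\e$. With $G$ standard Gaussian in the data space, define
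\[
 V_{k-1}(x)=\max_{I\preceq A\preceq KI}\E\,V_k(x+T^{-1/2}A^{1/2}G).
\]
All the $V_k$ are $(1/\e)$-Lipschitz. A Borel choice of maximizers defines a $K$-adaptive perturbation, so $V_0(a)\le F(2\e)$.

Let $U_k(x)=\E\,V_k(x+\eta G)$. Then $|U_k-V_k|\le\eta\sqrt n/\e$, and the third derivatives of $U_k$ in unit directions are at most $C/(\e\eta^2)$. For each admissible $A$ we still have
\[
 \E\,U_k(x+T^{-1/2}A^{1/2}G)\le U_{k-1}(x).
\]
Take for $A$ the conditional covariance of $\xi_k$. Given the past, $\xi_k$ and $A^{1/2}G$ have the same first two moments. Also, $\E\|A^{1/2}G\|^3\le3(\tr A)^{3/2}$ is at most three times the conditional mean of $\|\xi_k\|^3$. By Taylor's formula, replacing $A^{1/2}G$ by $\xi_k$ costs at most $C\mu^3T^{-3/2}/(\e\eta^2)$ in expectation. Summing over $k$,
\[
 \E\,V_T(X')\le V_0(a)+\frac{2\eta\sqrt n}\e+\frac{C\mu^3}{\e\eta^2\sqrt T}.
\]
Choose $\eta=\mu(nT)^{-1/6}$.
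\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:limits}]
(i) Write $x=(y,z)\in\R^m\times\R^m$, $Q=\|y\|^2-\|z\|^2$ and $\Sigma=\{Q=0\}$. Use $A=\operatorname{diag}(I,2I)$ where $Q\ge0$, and $A=\operatorname{diag}(2I,I)$ elsewhere. Then $Q(X_t)$ has a drift of size $m$ towards $0$, and its quadratic variation has rate at most $8\|X_t\|^2$.

Let $\tau$ be the first time at which $\|X_t\|^2=30m$. Since $\E\|X_t\|^2=3mt$, Doob's inequality gives $\Prob\{\tau\le1\}\le1/10$. Put $\phi_t=\cosh(Q(X_t)/240)$. Using $|\sinh|\ge\cosh-1$, we see that before time $\tau$ the drift of $\phi_t$ is at most $-\frac m{480}(\phi_t-2)$. Optional stopping for $e^{mt/480}(\phi_t-2)$, together with $\phi_t\ge1$, gives $\E[\phi_1;\tau>1]\le3$. Hence $\phi_1\le30$, and so $|Q(X)|\le1000$, with probability at least $4/5$.

The variance of $\|X\|^2$ is at most $12m$. So $\|X\|^2\ge m$ with probability at least $1-3/m\ge7/10$. To conclude, note that $\dist(x,\Sigma)\le|\,\|y\|-\|z\|\,|\le|Q(x)|/\|x\|$.

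(ii) Split the coordinates into blocks $(y_l,z_l)\in\R^m\times\R^m$ for $1\le l\le\ell$. Put
\[
 Q_l=\frac{\|y_l\|^2-\|z_l\|^2}m,\qquad p=\sum_{l=1}^\ell2^{-l}Q_l,\qquad\Sigma=\{p=0\}.
\]
Perturb the blocks one after another, on consecutive time intervals. The coordinates of $y_l$ and $z_l$ receive total variances $(3+b_l)/2$ and $(3-b_l)/2$, where $b_l\in[-1,1]$ depends on the earlier blocks. Then $I\preceq\int_0^1A_t\,dt\preceq2I$, and $Q_l$ has conditional mean $b_l$.

Let $R_0=0$ and $R_l=2R_{l-1}+Q_l$, so that $p(X)=2^{-\ell}R_\ell$. Choose $b_l=-2R_{l-1}$, truncated to $[-1,1]$. Take $m=\lceil C\ln(2\ell)\rceil$. By chi-square concentration, with probability at least $1/2$ we have both $\|y_1\|^2\ge m$ and $|Q_l-b_l|\le1/2$ for all $l$. On this event, induction gives $|R_l|\le1/2$ for all $l$, and hence $|p(X)|\le2^{-\ell-1}$.

We can then reach $\Sigma$ by increasing either $\|y_1\|^2$ or $\|z_1\|^2$ by at most $m2^{-\ell}$. This moves $X$ by at most $\sqrt m\,2^{-\ell/2}$. Thus $\Ccal(X)\ge2^{\ell/2}$, while $n=2m\ell=O(\ell\ln2\ell)$.
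\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{AZ} S.~N. Armstrong and O.~Zeitouni, Local asymptotics for controlled martingales, {\em Ann. Appl. Probab.} 26 (2016), 1467--1494.

\bibitem{BL} S.~Basu and A.~Lerario, Hausdorff approximations and volume of tubes of singular algebraic sets, arXiv:2104.05053.

\bibitem{BCL} P.~B\"urgisser, F.~Cucker and M.~Lotz, The probability that a slightly perturbed numerical analysis problem is difficult, {\em Math. Comp.} 77 (2008), 1559--1583.

\bibitem{CW} A.~Carbery and J.~Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, {\em Math. Res. Lett.} 8 (2001), 233--248.

\bibitem{CHM} M.~P. Connolly, N.~J. Higham and T.~Mary, Stochastic rounding and its probabilistic backward error analysis, {\em SIAM J. Sci. Comput.} 43 (2021), A566--A585.

\bibitem{CHL} F.~Cucker, R.~Hauser and M.~Lotz, Adversarial smoothed analysis, {\em J. Complexity} 26 (2010), 255--262.

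\bibitem{De} J.~Demmel, The probability that a numerical analysis problem is difficult, {\em Math. Comp.} 50 (1988), 449--480.

\bibitem{EL} R.~Eldan and J.~Lehec, Bounding the norm of a log-concave vector via thin-shell estimates, in {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, Springer, 2014.

\bibitem{FK} E.~B. Fabes and C.~E. Kenig, Examples of singular parabolic measures and singular transition probability densities, {\em Duke Math. J.} 48 (1981), 845--856.

\bibitem{GPZ} O.~Gurel-Gurevich, Y.~Peres and O.~Zeitouni, Localization for controlled random walks and martingales, {\em Electron. Commun. Probab.} 19 (2014).

\bibitem{HRS} N.~Haghtalab, T.~Roughgarden and A.~Shetty, Smoothed analysis with adaptive adversaries, in {\em Proc. 62nd IEEE Symposium on Foundations of Computer Science}, 2021.

\bibitem{Ha} B.~Hajek, Mean stochastic comparison of diffusions, {\em Z. Wahrsch. Verw. Gebiete} 68 (1985), 315--329.

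\bibitem{HM} R.~Hauser and T.~M\"uller, Conditioning of random conic systems under a general family of input distributions, {\em Found. Comput. Math.} 9 (2009), 335--358.

\bibitem{Kr1} N.~V. Krylov, {\em Controlled Diffusion Processes}, Springer, 1980.

\bibitem{Kr2} N.~V. Krylov, On Shige Peng's central limit theorem, {\em Stochastic Process. Appl.} 130 (2020), 1426--1434.

\bibitem{LM} A.~Logunov and E.~Malinnikova, Quantitative propagation of smallness for solutions of elliptic equations, in {\em Proc. International Congress of Mathematicians}, Rio de Janeiro, 2018.

\bibitem{SST} A.~Sankar, D.~A. Spielman and S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, {\em SIAM J. Matrix Anal. Appl.} 28 (2006), 446--476.

\bibitem{ST} D.~A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, {\em J. ACM} 51 (2004), 385--463.

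\bibitem{TV} T.~Tao and V.~Vu, Smooth analysis of the condition number and the least singular value, {\em Math. Comp.} 79 (2010), 2333--2352.

\end{thebibliography}
}
\end{document}
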